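# Necessary and sufficient conditions for smooth fixed-time stabilization of linear systems with semialgebraic uncertainty and large unknown constant delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which uncertain linear systems with a positive delay in the loop can be brought exactly to rest in fixed time by one controller that is differentiable at the origin. The constant matrices $(A,B,C)$ of a plant of order $n$ range over an arbitrary semialgebraic set. Such a controller exists if and only if the eigenvalues of $A$ take finitely many values and the Hankel matrix keeps rank $n$ on the complex Zariski closure of its range. Under these conditions, a linear periodic output feedback with artificial delays achieves fixed-time input-to-state stability, even if each input and each output has its own unknown constant delay with an arbitrarily large known bound. Nilpotency is not required. For a known common measurement delay $\tau>0$, the infimum of the achievable settling times is $(\nu+1)\tau$, where $\nu$ is the least degree of a polynomial generalized inverse of the Hankel matrix. For discrete-time systems with invertible state matrices, the same conditions characterize the families that can be stabilized in fixed time for every delay bound.

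**Index Terms:** Fixed-time stabilization, unknown delays, parametric uncertainty, periodic feedback, Nullstellensatz.

## I. Introduction

Delays and model errors are both present in most feedback loops. They are particularly harmful in fixed-time (FT) control, where the state has to vanish after a time that does not depend on the initial condition. For a known model and a known delay, the delay can be removed by prediction [2]. Exact convergence can be obtained by time-varying delayed feedback [3], and for controllable linear systems by smooth linear periodic feedback [5] of act-and-wait type [4]. These designs rest on an exact cancellation, so one might expect them to fail under any continuum of uncertainty.

Zhang, Fridman and Wang [1] showed that this is not so. If $A$ is nilpotent of index $q$, one smooth linear state feedback gives $x(t)=0$ for $t\ge 3q\tau_M$, for every constant measurement delay in $[0,\tau_M]$. Output-feedback versions appeared in [6], [7]. Whenever the delay is unknown, these works assume that $A$ is nilpotent. When $A$ or $B$ is also uncertain, [1] obtains only fast exponential convergence, called almost fixed-time input-to-state stability (ISS). This raises a basic question: which uncertainties are compatible with exact FT convergence under smooth feedback?

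Related results in robust control do not answer it. Time-invariant control has a bounded delay margin for plants with a nonzero pole in the closed right half-plane [8]. Periodic control removes this bound [9] and can also tolerate gain uncertainty [10], but the guaranteed convergence is exponential. Exact convergence is available for finite families of discrete-time plants, by applying their deadbeat controllers in turn [11].

In this paper we answer the question for every semialgebraic family of plants with a positive loop delay (Theorem 1). Two conditions are necessary and sufficient. The poles must take finitely many values, and no pole may be cancelled anywhere on the complex Zariski closure of the family of Hankel matrices. Necessity holds for all causal controllers that are differentiable at the origin, even if the delay is known and only local convergence is required. Sufficiency holds with linear periodic feedback and with distinct unknown bounded delays in all channels.

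In particular, the nilpotency assumption of [1], [6], [7] can be dropped, and one controller can handle unknown delays together with unknown rotations of the sensors and actuators. In contrast, no differentiable controller can remove the word "almost" from the result of [1] for $|\Delta B|\le\varepsilon$. We also find the optimal settling time for a known measurement delay. For an unknown common measurement delay, known $A$ and full-state measurement, we find it to within $2\tau_M$ (Theorem 2). Theorem 3 treats discrete time.

Three ingredients come from earlier work. Linear probing of a plant to estimate polynomials in its Markov parameters is due to Miller and coauthors, see [12]. Here the probing is exact and passes through unknown delays. The link between constant rank and polynomial generalized inverses is classical [13]. The step from a logarithmic bound on eigenvalues to an algebraic conclusion follows the proof of Gårding's hyperbolicity condition [14, Sec. 12.3].

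**Notation.** We write $|\cdot|$ for the Euclidean and induced norms, $|\cdot|_S$ for the supremum over $S$, and $\partial=\mathrm d/\mathrm dt$. An *exponential polynomial* is a finite sum of terms $ct^k\mathrm e^{st}$, and the numbers $s\in\mathbb C$ are its exponents. It is real-valued unless stated otherwise. A *semialgebraic* set is a finite union of sets defined by finitely many real polynomial equations and inequalities. The *Zariski closure* of a set consists of all complex points at which every polynomial vanishing on the set vanishes.

## II. Continuous-Time FT Control

Consider the system

$$
\begin{aligned}
\dot x(t)&=Ax(t)+\sum_{j=1}^m B_ju_j(t-\sigma_j)+w_1(t),\\
y_i(t)&=C_ix(t-\tau_i)+w_{2,i}(t),\qquad i=1,\dots,p,
\end{aligned}\tag{1}
$$

where $x(t)\in\mathbb R^n$, the $B_j$ are the columns of $B$, and the $C_i$ are the rows of $C$. The plant $P=(A,B,C)$ is an unknown constant element of a known nonempty set $\mathcal P$. The constant delays $\tau_i\in[0,\tau_M]$ and $\sigma_j\in[0,\sigma_M]$ are unknown, and their bounds are known. Denote

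$$
\theta_{ij}=\tau_i+\sigma_j,\qquad L=\tau_M+\sigma_M,\qquad \Omega=\mathcal P\times[0,\tau_M]^p\times[0,\sigma_M]^m .
$$

All signals are Borel and locally bounded, and $w=(w_1,w_2)$ is zero for negative times. The size of the initial data is $\varrho_0=|x|_{[-\tau_M,0]}+|u|_{[-\sigma_M,0)}$.

**Definition 1.** A *controller* is a causal map $u=\mathcal K(y)$ between signals on $[0,\infty)$ with $\mathcal K(0)=0$. It is *linear* if it is a linear map and for each $T$ there is $c_T$ such that

$$
|(\mathcal Ky)(t)|\le c_T|y|_{[0,t]},\qquad 0\le t\le T. \tag{2}
$$

It is *differentiable* if there is a linear controller $\mathcal K_0$ such that, for each $T$, we have $|\mathcal K(y)-\mathcal K_0y|_{[0,T]}=o(|y|_{[0,T]})$ as $|y|_{[0,T]}\to0$.

This definition allows time variation, sampling, resets and infinite-dimensional memory. It does not cover laws that are nonsmooth at the origin, such as fractional powers, or gains that blow up in finite time.

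**Definition 2.** A controller achieves *FT ISS on* $\Omega'\subset\Omega$ *with settling time* $T_1$ if there is $T_2$ such that, at every point of $\Omega'$, all solutions satisfy

$$
|x(t)|+|u(t)|\le\gamma\big(\mathbf 1_{\{t<T_1\}}\,\varrho_0+|w|_{[t-T_2,t]}\big),\qquad t\ge0, \tag{3}
$$

with a gain $\gamma$ that is bounded on bounded subsets of $\Omega'$.

This is a linear-gain form of [1, Def. 2]. Our controllers have the form

$$
u(t)=\sum_{k=1}^{M}K_k(t)\,y(t-k\delta), \tag{4}
$$

where $\delta>0$ is an artificial delay. The gains are $T$-periodic and of class $C^\infty$, and $K_k(t)=0$ for $0\le t<k\delta$.

### A. Unknown Constant Delays: Controller Design

The idea can be seen for $\dot x=ax+u$, $y(t)=x(t-\tau)$, with $a\ne0$. Waiting until a time $h>\tau_M$ gives $\zeta=y(h)=\mathrm e^{-a\tau}x(h)$. The input $u(h+t)=-2a\mathrm e^{-at}\zeta$ then produces

$$
x(h+t)=\mathrm e^{at}(x(h)-\zeta)+\mathrm e^{-at}\zeta .
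$$

For $t\ge\tau_M$, the coefficient of $\mathrm e^{-at}$ in $y(h+t)$ is $\mathrm e^{a\tau}\zeta=x(h)$. Thus a second passage through the plant cancels the unknown factor, and only linear operations are used. We develop this idea under the following assumption.

**Assumption 1.** The set $\Lambda$ of all eigenvalues of all matrices $A$ occurring in $\mathcal P$ is finite.

Fix a real monic polynomial $\chi$ of degree $r$ with $\chi(A)=0$ on $\mathcal P$. One choice is $\prod_{\lambda\in\Lambda}(s-\lambda)^n$. If all plants share a characteristic polynomial, it can be used instead. Denote

$$
O=\operatorname{col}(C,CA,\dots,CA^{r-1}),\qquad R=[B,AB,\dots,A^{r-1}B],\qquad H=OR .
$$

Thus $H$ is the Hankel matrix of the plant. Let $e_0,\dots,e_{r-1}$ be the solutions of $\chi(\partial)e=0$ with $e_k^{(l)}(0)=\delta_{kl}$ for $l<r$, and let $\Gamma$ be the companion matrix of $\chi$. These do not depend on $P$, and

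$$
\mathrm e^{At}=\sum_{k=0}^{r-1}e_k(t)A^k,\qquad OA=(\Gamma\otimes I_p)O. \tag{5}
$$

Since $\chi(A)=0$, the matrices $D(s)=\chi(s)(sI-A)^{-1}$ and $N(s)=CD(s)B$ are polynomials in $s$ of degree less than $r$. For an exponential polynomial $g$, define the *multiplier*

$$
\mu_{ij}[g]=\big(N_{ij}(\partial)g\big)(-\theta_{ij}). \tag{6}
$$

It is a function on $\Omega$. Let $\mathcal M$ be the real algebra generated by the constants and all multipliers.

Put $\tilde B_j=\mathrm e^{-A\sigma_j}B_j$ and $\tilde C_i=C_i\mathrm e^{-A\tau_i}$, and form $\tilde O,\tilde R,\tilde H$ from $(A,\tilde B,\tilde C)$. The Laplace transform of $N(\partial)e_{r-1}$ is $N(s)/\chi(s)$. Hence

$$
\big(N_{ij}(\partial)e_{r-1}^{(k)}\big)(t)=C_iA^k\mathrm e^{At}B_j,\qquad t\in\mathbb R,\quad k\ge0. \tag{7}
$$

Taking $t=-\theta_{ij}$ shows that every entry of $\tilde H$ is a multiplier. Taking $t=0$ shows that $C_iA^kB_j$ is a known linear combination of the coefficients of $N_{ij}$.

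**Proposition 1.** *Let Assumption 1 hold, and let $h>L$ and $\Omega'\subset\Omega$. Suppose that a matrix $\tilde Q$ with entries in $\mathcal M$ satisfies $\tilde R\tilde Q\tilde O=I_n$ on $\Omega'$. Then, for some integer $\rho\ge0$, a controller (4) of period $T=(\rho+1)h$ achieves FT ISS on $\Omega'$ with settling time $T+\sigma_M$.*

**Proof.** For the analysis we use the reduced state of [2],

$$
z(t)=x(t)+\sum_j\int_{t-\sigma_j}^t\mathrm e^{A(t-s)}\tilde B_ju_j(s)\,\mathrm ds, \tag{8}
$$

which satisfies $\dot z=Az+\tilde Bu+w_1$. First let $w=0$. For $t\ge L$, variation of constants gives

$$
y_i(t)=\tilde C_i\mathrm e^{At}z(0)+\sum_j\int_0^{t-\theta_{ij}}C_i\mathrm e^{A(t-\theta_{ij}-s)}B_ju_j(s)\,\mathrm ds. \tag{9}
$$

Let $\epsilon=(h-L)/3$ and $W=(h-2\epsilon,h-\epsilon)$. Choose $\beta\in C_c^\infty(0,h)$ with $\beta=1$ on $[\epsilon,h-\epsilon]$. Note that $t-\theta_{ij}\in(\epsilon,h-\epsilon)$ for $t\in W$. We call $[lh,(l+1)h]$ slot $l$, and $lh+W$ its window.

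*Step 1: waiting.* Set $u=0$ on $[0,h-\epsilon]$. On $W$ we have $y(t)=\sum_ke_k(t)\tilde CA^kz(0)$. The $e_k$ are linearly independent on $W$, so $\xi=\tilde Oz(0)$ is a known linear function of the output there.

*Step 2: multiplying.* For $\phi\in C_c^\infty(0,\infty)$,

$$
\int_0^t\mathrm e^{A(t-s)}B_j\,(\chi(\partial)\phi)(s)\,\mathrm ds=D(\partial)B_j\phi(t), \tag{10}
$$

because both sides solve $\dot v=Av+B_j\chi(\partial)\phi$ with $v(0)=0$. Thus the input $u_j=\chi(\partial)\phi$ adds $(N_{ij}(\partial)\phi)(t-\theta_{ij})$ to $y_i(t)$. It has no effect on $z$ after the support of $\phi$.

Suppose that a number $\zeta$ has been computed before slot $l\ge1$, and let $g$ be an exponential polynomial. Choose an exponential polynomial $\psi$ with the same exponents such that $\chi(\partial)\psi=g$. Apply the probe

$$
u_j(lh+t)=\zeta\,\big(\chi(\partial)(\beta\psi)\big)(t),\qquad 0\le t\le h.
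$$

By (10), earlier probes do not affect the window of slot $l$. Hence, for $t\in W$, the output $y_i(lh+t)$ equals

$$
F_i(t)=\tilde C_i\mathrm e^{A(lh+t)}z(0)+\zeta\,(N_{ij}(\partial)\psi)(t-\theta_{ij}).
$$

This function belongs to the span of the $e_k$, $\psi$ and the derivatives of $\psi$. That space is known, finite-dimensional and translation invariant, and its elements are determined by their values on $W$. Therefore

$$
\big(\partial^k\chi(\partial)F_i\big)(0)=\zeta\,\mu_{ij}[g^{(k)}],\qquad k\ge0,\quad i=1,\dots,p, \tag{11}
$$

are known linear functions of the output in the window.

Several probes can share a slot if their functions $g$ have pairwise disjoint sets of exponents. Indeed, their contributions to $\chi(\partial)F_i$ are then separated by projecting onto these exponents.

*Step 3: acting.* After finitely many slots $1,\dots,\rho$, repeated use of (11) gives $\tilde Q\xi=\operatorname{col}(v_0,\dots,v_{r-1})$ with $v_k\in\mathbb R^m$. Put $T=(\rho+1)h$. Choose $\pi_k\in C_c^\infty(T-\epsilon,T)$ with $\int e_l(-t)\pi_k(t)\,\mathrm dt=\delta_{lk}$. On $[0,T]$, let $u$ be the sum of the probes and of $-\sum_k\pi_k(t)v_k$. The last term acts only after the last window. By (5) and (10),

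$$
z(T)=\mathrm e^{AT}\big(I_n-\tilde R\tilde Q\tilde O\big)z(0)=0 .
$$

*Step 4: artificial delays.* The input just constructed is a finite sum of terms of one type. Each is a linear functional of an output in one window, multiplied by a smooth function whose support lies after that window and inside $(0,T)$.

In that window, $y_i=\mathbf f^{\mathrm T}c$, where $\mathbf f$ is a known column of linearly independent exponential polynomials. Take a nonzero smooth $S\ge0$ with compact support in the window, and set

$$
G(t)=\sum_{k\in\mathbb Z}(S\,\mathbf f\,\mathbf f^{\mathrm T})(t-k\delta).
$$

As $\delta\to0$, the Riemann sums $\delta G(t)$ converge uniformly in $t$ to $\int S\,\mathbf f\,\mathbf f^{\mathrm T}>0$. Fix $\delta$ so that $G(t)$ is invertible for all $t$ and all windows. Then

$$
c=G(t)^{-1}\sum_k(S\,\mathbf f)(t-k\delta)\,y_i(t-k\delta).
$$

For $t\le T$ after the window, only indices $1\le k\le T/\delta$ contribute. Substitution gives (4) on $[0,T]$, with $K_k\in C_c^\infty(0,T)$ and $K_k(t)=0$ unless $t-k\delta>L$. Extend the gains periodically. The closed loop has a unique solution by the method of steps, so on $[0,T]$ it is the solution constructed above.

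*Step 5: disturbances.* In each period, the controller reads only outputs taken more than $L$ after the start of that period. Disturbances add $C_i\int_0^{t-\tau_i}\mathrm e^{A(t-\tau_i-s)}w_1(s)\,\mathrm ds+w_{2,i}(t)$ to (9). Linearity, periodicity and the method of steps give

$$
|z((l+1)T)|\le c\,|w|_{[lT,(l+1)T]},\qquad |z(t)|+|u(t)|\le c\big(|z(lT)|+|w|_{[lT,t]}\big)
$$

for $t\in[lT,(l+1)T]$, where $c$ is bounded on bounded subsets of $\Omega'$. Together with (8), this yields (3) with $T_1=T+\sigma_M$ and $T_2=3T$. ∎

### B. Unknown Constant Delays: General Uncertainty

Let $\mathcal Z$ be the Zariski closure of $\{H(P):P\in\mathcal P\}$ in $\mathbb C^{rp\times rm}$.

**Assumption 2.** Every matrix in $\mathcal Z$ has rank $n$.

For a single plant, this says that the plant is controllable and observable. For a family, it also concerns complex Hankel matrices that belong to no plant in $\mathcal P$.

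**Proposition 2.** *Under Assumption 1, Assumption 2 holds if and only if there is a real polynomial matrix $Q$ such that*

$$
R\,Q(H)\,O=I_n\qquad\text{for all }P\in\mathcal P. \tag{12}
$$

**Proof.** Identity (12) gives $HQ(H)H=H$ and $\operatorname{tr}(Q(H)H)=n$. These polynomial identities extend to $\mathcal Z$. There $QH$ is idempotent with trace $n$, so $\operatorname{rank}H=\operatorname{rank}(QH)=n$.

Conversely, let $H_{IJ}=E_I^{\mathrm T}HE_J$ be the $n\times n$ submatrices of $H$, where $E_I,E_J$ are selection matrices. Their determinants have no common zero on $\mathcal Z$. Hilbert's Nullstellensatz gives polynomials $c_{IJ}$ with

$$
\sum_{I,J}c_{IJ}(H)\det H_{IJ}=1\qquad\text{on }\mathcal P. \tag{13}
$$

Taking real parts makes the $c_{IJ}$ real. Square matrices $U,V$ satisfy $V\operatorname{adj}(UV)U=\det(UV)I_n$. Applying this with $U=E_I^{\mathrm T}O$ and $V=RE_J$ shows that

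$$
Q=\sum_{I,J}c_{IJ}\,E_J\operatorname{adj}(H_{IJ})E_I^{\mathrm T} \tag{14}
$$

satisfies (12). ∎

The following theorem is our main result.

**Theorem 1.** *Consider system (1) with a nonempty semialgebraic set $\mathcal P$. The following statements are equivalent.*

*(a) There are $\tau,\sigma\ge0$ with $\tau+\sigma>0$ and a differentiable controller with the following property. For $\tau_i\equiv\tau$, $\sigma_j\equiv\sigma$ and $w=0$, each $P\in\mathcal P$ has a time $T_P$ such that all solutions with sufficiently small initial data satisfy $x(t)=0$ for $t\ge T_P$.*

*(b) For all bounds $\tau_M,\sigma_M\ge0$, a controller of the form (4) achieves FT ISS on $\Omega$.*

*(c) Assumptions 1 and 2 hold.*

*The implication (c) ⇒ (b) holds for every nonempty set $\mathcal P$.*

Appendix A1 contains the proof. The difficulty in (c) ⇒ (b) is that the multipliers (6) mix the plant parameters with the delays, so the controller cannot evaluate $Q(H)$ directly.

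**Remark 1.** Finite sets are Zariski closed. Hence (b) holds for every controllable and observable plant, and for every finite family of such plants. Unstable poles and nonminimum-phase zeros are allowed.

**Remark 2.** The necessity of Assumption 1 requires both a positive delay and some restriction on $\mathcal P$. Without delay, the feedback $u_2=-x$ turns $\dot x=ax+u_1+au_2$ into a known integrator for every $a$. With $y(t)=x(t-\tau)$, consider the non-semialgebraic family

$$
\dot x=ax+b(a)u,\qquad b(a)=\mathrm e^{a(\tau+1)}\Big/\int_0^1\mathrm e^{as}\,\mathrm ds,\qquad a\in\mathbb R.
$$

The input equal to $-y(\tau)$ on $(\tau,\tau+1]$ and zero elsewhere brings every member to rest.

**Remark 3.** Although Assumptions 1 and 2 describe thin families, stability persists near them. Let $\mathcal P$ be bounded. Treat errors in $A,B,C$ and sector-bounded nonlinearities as a disturbance with $|w(t)|\le\varepsilon\sup_{[t-L,t]}(|x|+|u|)$. If $\gamma\varepsilon<1$, iteration of (3) gives exponential decay with rate $\ln(1/(\gamma\varepsilon))/(T_2+L)$. As in [1], this rate tends to infinity as $\varepsilon\to0$.

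### C. Optimal Settling Time

Let $\nu$ be the least degree of a polynomial matrix $Q$ satisfying (12). In this subsection there is no input delay, and all outputs have the same delay $\tau$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) Let $\tau>0$ be known. For every $T>(\nu+1)\tau$, a controller (4) achieves FT ISS with settling time $T$. For $T\le(\nu+1)\tau$, no differentiable controller gives $x(T)=0$ for $w=0$, all $P\in\mathcal P$ and all sufficiently small initial data.*

*(ii) Let $A$ be known, $C=I_n$, and $\tau\in[0,\tau_M]$ be unknown, with $\tau_M>0$. For every $T>(\nu+3)\tau_M$, a controller (4) achieves FT ISS with settling time $T$. No differentiable controller does so for $T\le(\nu+1)\tau_M$.*

**Proof.** Both lower bounds follow from (21) in Appendix A1. For the upper bounds, we apply the construction of Proposition 1 to $\tilde Q=Q(H)(\mathrm e^{\Gamma\tau}\otimes I_p)$ and count slots. By (5) and (12), $\tilde R\tilde Q\tilde O=I_n$.

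(i) Take $L=\tau$ and $h=T/(\nu+1)$. Let $s_1,\dots,s_r$ be any distinct real numbers. By (7) and Lagrange interpolation, each entry of $H$ has the form

$$
\sum_lc_lN_{ij}(s_l)=\mu_{ij}\Big[\sum_lc_l\mathrm e^{s_l(t+\tau)}\Big]
$$

with known $c_l$. Since the exponents are free, any finite number of multiplications by entries of $H$ fits into one slot. Slot $l$ forms all products of a component of $\xi$ with a monomial of degree $l$. Thus $\rho=\nu$ suffices.

(ii) The polynomial $\omega=\operatorname{tr}(Q(H)H)/n$ equals $1$ on $\mathcal P$, has no constant term, and has degree at most $\nu+1$. Multiply the constant part of $Q$ by $\omega$, and then multiply the linear part of the result by $\omega$. This preserves (12), and all monomials now have degrees between $2$ and $\nu+2$. Since $H$ is linear in $B$, each entry of $\tilde Q$ is a sum of terms

$$
g(-\tau)\,b_1\cdots b_k,\qquad 2\le k\le\nu+2,
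$$

where the $b_l$ are entries of $B$ and $g$ is an exponential polynomial.

Here $(sI-A)N(s)=\chi(s)B$. If $\chi(\partial)f=g$, it follows that

$$
B_j\,g(-\tau)=\operatorname{col}_i\big(\mu_{ij}[f']\big)-A\operatorname{col}_i\big(\mu_{ij}[f]\big).
$$

By (11), multiplication by $b_l\,g(-\tau)$ therefore takes one probe, with the same exponents as $g$.

Write each term as $\prod_{l=1}^kb_l\,g_l(-\tau)$, with $g_l(t)=\mathrm e^{\kappa t}$ for $l<k$ and $g_k(t)=g(t)\mathrm e^{-(k-1)\kappa t}$. Since $k\ge2$, we can choose a real $\kappa$ for each term in turn so that its exponents avoid those of all earlier terms. Apply the $l$th factors of all terms in slot $l$. Thus $\rho=\nu+2$ suffices, with $h=T/(\nu+3)$. ∎

**Remark 4.** For a known controllable pair $(A,B)$ and $C=I_n$, we have $\nu=0$. Part (ii) then gives any settling time above $3\tau_M$, for every $A$ and every $n$. The bound in [1] is $3q\tau_M$ and requires $A^q=0$. The designs in Theorem 2 are explicit once $Q$ is known. In the full generality of Theorem 1, our proof gives existence but no upper bound on the settling time.

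## III. Discrete-Time FT Control

Consider the system

$$
x(k+1)=Ax(k)+Bu(k)+w_1(k),\qquad y(k)=Cx(k-d_0)+w_2(k), \tag{15}
$$

with $P\in\mathcal P$ and an unknown constant delay $d_0\in\{0,\dots,D_M\}$. Definitions 1 and 2 carry over to sequences.

**Theorem 3.** *Consider system (15) with a nonempty semialgebraic set $\mathcal P$ on which $A$ is invertible. The following statements are equivalent.*

*(a) For each of infinitely many values of $d_0$, some differentiable controller has the convergence property in Theorem 1(a).*

*(b) For every $D_M$, a linear periodic feedback $u(k)=\sum_{l=0}^MK_l(k)y(k-l)$ achieves FT ISS for all $P\in\mathcal P$ and all $d_0\le D_M$.*

*(c) Assumptions 1 and 2 hold, with $\chi$ chosen so that $\chi(0)\neq0$.*

Appendix A2 contains the proof.

**Remark 5.** Unlike in continuous time, a single value of the delay is not enough in (a). For the family $x(k+1)=ax(k)+a^{d_0+1}u(k)$ with $a\in[1,2]$ and $C=1$, the single action $u(d_0)=-y(d_0)$ brings every plant to rest.

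## IV. Examples

All examples are in continuous time. We call a family *solvable* if the statements of Theorem 1 hold.

### A. Example 1: Linearized Pendulum

Let $\dot x_1=x_2$ and $\dot x_2=a_1x_1-a_2x_2+bu$, with $x_1$ measured. Every finite set of parameter values with $b\ne0$ is solvable, including the upright case $a_1>0$. If $a_2$ alone ranges over an interval of positive length, Assumption 1 fails. If $b$ alone does, then $\mathcal Z$ is a complex line through the zero matrix, and Assumption 2 fails.

More generally, fix $A$ and $C$, and let $B=B_0+\Delta B$ with $|\Delta B|\le\varepsilon$. A polynomial in $B$ that vanishes on this ball also vanishes at $B=0$. Hence $0\in\mathcal Z$, and this family, studied in [1], is not solvable for any $\varepsilon>0$.

### B. Example 2: Unknown Sensor and Actuator Frames

Let $(A,B_0,C_0)$ be controllable and observable, with Hankel matrix $H_0$. Consider all plants $(A,B_0U,VC_0)$ with orthogonal $U$ and $V$. Then $H=(I_r\otimes V)H_0(I_r\otimes U)$.

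The sum of the squares of the $n\times n$ minors of $H$ is the product of the squares of its $n$ nonzero singular values. It is therefore a positive constant on the family, and hence on $\mathcal Z$. So the family is solvable. One linear controller gives exact FT convergence under all rotations, sign reversals and permutations of the channels, and under all channel delays within given bounds.

### C. Example 3: Oscillator

Let

$$
A=\begin{bmatrix}a&1\\-1&a\end{bmatrix},\qquad B=\begin{bmatrix}b_1\\b_2\end{bmatrix},\qquad C=I_2,
$$

with $a$ known. The map $B\mapsto H$ is linear and injective, and $\det[B,AB]=-(b_1^2+b_2^2)$. Thus the family is solvable exactly when $b_1^2+b_2^2$ has no zero on the Zariski closure of the set of vectors $B$.

A circle centered at the origin is solvable. Here $\nu=1$, since $[B,AB]^{-1}$ is linear in $B$ and not constant. The infimal settling time for a known measurement delay is $2\tau$.

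No line segment of positive length is solvable, because $b_1^2+b_2^2$ restricts to a quadratic polynomial, which has a complex root. No arc of a circle with radius $\varrho$ and center $c\ne0$ is solvable either. Its closure contains $B=\zeta[1,\mathrm i]^{\mathrm T}$ with $\zeta=(|c|^2-\varrho^2)/(2c_1+2\mathrm ic_2)$. In both cases every real plant of the family may be controllable.

### D. Example 4: Fully Actuated Systems

Let $B=C=I_n$, and let $A$ range over a semialgebraic set. The leading block of $H$ is $I_n$, so the family is solvable if and only if Assumption 1 holds. In particular, it is enough to know the characteristic polynomial of $A$.

Next let $A=0$ and $C=I_n$, and let $B$ be any matrix with $\det B=1$. With $\chi(s)=s$ we have $H=B$, and $Q=\operatorname{adj}B$ satisfies (12). On diagonal matrices with $b_1\cdots b_n=1$, comparison of Laurent monomials shows that a polynomial equal to $1/b_1$ has degree at least $n-1$. Hence $\nu=n-1$, and the infimal settling time for a known measurement delay is $n\tau$.

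## V. Conclusion

For semialgebraic families of continuous-time linear plants with a positive loop delay, FT stabilizability by differentiable feedback is decided by two algebraic conditions. If it is possible for one known positive delay, then linear periodic feedback achieves it for all unknown constant channel delays within any given bounds. The gains of our designs have not been optimized and may be large. The exact optimal settling time under unknown delays remains open.

## Appendix

### A1: The Proof of Theorem 1

The implication (b) ⇒ (a) holds because (4) is a linear controller.

**Proof of (c) ⇒ (b).** We show that the $n\times n$ minors of $\tilde H$ generate the unit ideal of $\mathcal M$. Formula (14), applied to $\tilde H$, then gives the matrix $\tilde Q$ required in Proposition 1.

By taking real parts, it suffices to work in $\mathcal M_{\mathbb C}=\mathcal M+\mathrm i\mathcal M$. This algebra contains $\mu_{ij}[g]$ for complex exponential polynomials $g$. Suppose, for a contradiction, that all these minors lie in a maximal ideal $\mathfrak n$ of $\mathcal M_{\mathbb C}$.

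*Step 1: a valuation.* Let $\mathcal A$ be the ring of all complex functions on $\Omega$. The multiplicative set $\mathcal M_{\mathbb C}\setminus\mathfrak n$ does not contain zero, so it is disjoint from some prime ideal $\mathfrak q$ of $\mathcal A$. Since $\mathfrak q\cap\mathcal M_{\mathbb C}\subset\mathfrak n$, the image of $\mathfrak n$ in $\mathcal A/\mathfrak q$ is a maximal ideal of the image of $\mathcal M_{\mathbb C}$.

We use Chevalley's extension theorem [16, Thm. 10.2]. Given a subring of a field and a prime ideal of that subring, there is a valuation ring of the field that contains the subring and whose maximal ideal meets the subring in that prime ideal.

Apply this in the fraction field of $\mathcal A/\mathfrak q$. We obtain a map $\|\cdot\|$ from $\mathcal A$ to a totally ordered multiplicative group with zero adjoined, such that

$$
\|fg\|=\|f\|\,\|g\|,\qquad\|f+g\|\le\max(\|f\|,\|g\|).
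$$

It is at most $1$ on $\mathcal M_{\mathbb C}$ and less than $1$ on $\mathfrak n$. Nonzero constants have value $1$.

The set $\mathcal V=\{f:\|f\|\le1\}$ is a ring, and $\mathfrak p=\{f:\|f\|<1\}$ is a prime ideal of it. The *reduced rank* of a matrix over $\mathcal V$ is its rank over the fraction field of $\mathcal V/\mathfrak p$. By construction, $\tilde H$ has reduced rank less than $n$.

*Step 2: separating the plant from the delay.* Let $\eta_{ij}$ be the largest value of $\|\cdot\|$ on the coefficients of $N_{ij}$. We claim that every complex exponential polynomial $g$ satisfies

$$
\eta_{ij}\,\|g(-\theta_{ij})\|\le1. \tag{16}
$$

It suffices to consider $g_{k,s}(t)=t^k\mathrm e^{st}$. We have $\|N_{ij}^{(l)}(s)\|\le\eta_{ij}$ for all $l\ge0$ and $s\in\mathbb C$. Call $s$ regular if $\|N_{ij}(s)\|=\eta_{ij}$. The coefficients of $N_{ij}$ are constant linear combinations of its values at any $r$ distinct points. Hence at most $r-1$ points are not regular.

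For regular $s$, inequality (16) follows by induction on $k$ from the identity

$$
N_{ij}(s)\,g_{k,s}(-\theta_{ij})=\mu_{ij}[g_{k,s}]-\sum_{l=1}^k\binom kl N_{ij}^{(l)}(s)\,g_{k-l,s}(-\theta_{ij}).
$$

For any other $s$, choose $s'$ such that $s+s'$ and $s-s'$ are regular. Since $g_{k,s}^2=g_{k,s+s'}\,g_{k,s-s'}$, the square of the left side of (16) is at most $1$. This proves the claim.

Taking $g=1$ gives $\eta_{ij}\le1$. By (7), $H$ has entries in $\mathcal V$. By (13), its reduced rank is at least $n$.

*Step 3: comparing the ranks.* Reorder the rows and columns of $H$ and $\tilde H$ into $r\times r$ blocks

$$
H^{ij}=O_iR_j,\qquad\tilde H^{ij}=O_i\mathrm e^{-A\theta_{ij}}R_j,
$$

where $O_i=\operatorname{col}(C_i,\dots,C_iA^{r-1})$ and $R_j=[B_j,\dots,A^{r-1}B_j]$. Form the bipartite graph of outputs and inputs in which $(i,j)$ is an edge if $\eta_{ij}=1$.

If $(i,j)$ is not an edge, then (16) applied to $g^2$ gives

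$$
\big(\eta_{ij}\|g(-\theta_{ij})\|\big)^2\le\eta_{ij}<1
$$

for every $g$. By (6), all multipliers $\mu_{ij}[g]$ then lie in $\mathfrak p$. By (7), so do all entries of $H^{ij}$ and $\tilde H^{ij}$. Modulo $\mathfrak p$, both matrices are therefore block diagonal, with one block for each connected component of the graph. Isolated vertices give zero rows or columns.

Fix a component that has an edge, and fix an input $j_0$ in it. For each edge $(i,j)$, inequality (16) shows that $\mathrm e^{\Gamma\theta_{ij}}$ and its inverse have entries in $\mathcal V$. For any output $i$ and input $j$ of the component, $\tau_i+\sigma_{j_0}$ and $\sigma_j-\sigma_{j_0}$ are alternating sums of the delays $\theta$ along paths from $j_0$. Hence

$$
U_i=\mathrm e^{-\Gamma(\tau_i+\sigma_{j_0})},\qquad V_j=\mathrm e^{-\Gamma^{\mathrm T}(\sigma_j-\sigma_{j_0})}
$$

are invertible over $\mathcal V$. From $O_iA=\Gamma O_i$ and $AR_j=R_j\Gamma^{\mathrm T}$, we get $\tilde H^{ij}=U_iH^{ij}V_j$ for all $i,j$ in the component.

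The two blocks belonging to each component thus have the same reduced rank. So $H$ and $\tilde H$ have the same reduced rank, which contradicts Steps 1 and 2.

**Proof of (a) ⇒ (c).** Put $\ell=\tau+\sigma>0$. Take $x(0)=x_0$, and let $x$ and $u$ vanish for negative times.

*Step 4: the transition matrix.* Define $Y_0(t)=\mathbf 1_{\{t\ge\tau\}}C\mathrm e^{A(t-\tau)}$ and

$$
(\mathcal Gu)(t)=\int_0^{t-\ell}C\mathrm e^{A(t-\ell-s)}Bu(s)\,\mathrm ds,\qquad
\mathcal L_Tu=\int_0^{T-\sigma}\mathrm e^{A(T-\sigma-s)}Bu(s)\,\mathrm ds,
$$

where integrals with a negative upper limit are zero. The closed loop satisfies

$$
y=Y_0x_0+\mathcal G\mathcal K(y),\qquad x(T)=\mathrm e^{AT}x_0+\mathcal L_T\mathcal K(y).
$$

Since $\ell>0$, finitely many iterations of the first equation, starting from zero, determine $y$ on $[0,T]$. The chain rule gives $x(T)=X(T,P)x_0+o(|x_0|)$, with

$$
X(T,P)=\mathrm e^{AT}+\sum_{1\le k<T/\ell}\mathcal L_T\mathcal K_0(\mathcal G\mathcal K_0)^{k-1}Y_0. \tag{17}
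$$

The operators act column by column. Terms with $k\ell\ge T$ are absent because $\mathcal K_0(\mathcal G\mathcal K_0)^{k-1}Y_0$ vanishes before the time $\tau+(k-1)\ell$. By (a), $X(T,P)=0$ for $T\ge T_P$.

Extend $\mathcal K_0$ complex-linearly. On $[0,T]$, the objects $Y_0$, $\mathcal G$ and $\mathcal L_T$ are given by power series in $P$ that converge in norm for all complex $P$. By (2), $X(T,\cdot)$ is an entire function.

*Step 5: continuation to complex plants.* A semialgebraic set is a finite union of connected semialgebraic real-analytic submanifolds [15, Sec. 2.9]. Let $\mathcal S$ be one such piece of $\mathcal P$, and let $\mathcal Y$ be its Zariski closure in the space of complex triples.

The relatively closed sets $\{P\in\mathcal S:X(T,P)=0\text{ for all }T\ge k\}$, $k\in\mathbb N$, cover $\mathcal S$. By Baire's theorem, one of them has an interior point. By analyticity, $X(T,\cdot)=0$ on $\mathcal S$ for all large $T$.

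The variety $\mathcal Y$ is irreducible, because the analytic functions on $\mathcal S$ form an integral domain. Its complex dimension equals $\dim\mathcal S$ [15, Sec. 2.8]. Since $\mathcal S$ is Zariski dense in $\mathcal Y$, it contains a nonsingular point of $\mathcal Y$. At this point, the tangent space of $\mathcal Y$ is the complexification of that of $\mathcal S$. Hence some of the ambient coordinates form a holomorphic chart of $\mathcal Y$ in which $\mathcal S$ contains an open set of real points.

It follows that $X(T,\cdot)$ vanishes on $\mathcal Y$ near this point. The nonsingular part of an irreducible complex variety is connected and dense [17], so $X(T,\cdot)=0$ on all of $\mathcal Y$. Fix one $T$ that works for all pieces.

*Step 6: Assumption 1.* Take $P\in\mathcal Y$, and let $\alpha$ be the largest real part of an eigenvalue of $A$. Suppose that $\alpha\ge0$. Below, $|P|$ is the Euclidean norm of all entries of $P$, and $c$ denotes constants independent of $P$. Schur triangularization gives

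$$
|\mathrm e^{At}|\le c(1+|P|)^{n-1}\mathrm e^{\alpha t},\qquad0\le t\le T .
$$

Let $|v|_\alpha=\sup_{[0,T]}\mathrm e^{-\alpha t}|v(t)|$. By (2) and the definitions,

$$
\begin{aligned}
|\mathcal K_0v|_\alpha&\le c|v|_\alpha, & |\mathcal Gv|_\alpha&\le c(1+|P|)^{n+1}\mathrm e^{-\alpha\ell}|v|_\alpha,\\
|Y_0|_\alpha&\le c(1+|P|)^{n}\mathrm e^{-\alpha\tau}, & |\mathcal L_Tv|&\le c(1+|P|)^{n}\mathrm e^{\alpha(T-\sigma)}|v|_\alpha .
\end{aligned}
$$

Thus the $k$th term of the sum in (17) has norm at most $\mathrm e^{\alpha T}\Delta^k$, where $\Delta=c(1+|P|)^{2n}\mathrm e^{-\alpha\ell}$. Since $X(T,P)=0$ and $|\mathrm e^{AT}|\ge\mathrm e^{\alpha T}$, we have $\sum_{1\le k<T/\ell}\Delta^k\ge1$. Hence $\Delta\ge\min(1,\ell/T)$, which gives

$$
\mathrm e^{\alpha\ell}\le c(1+|P|)^{2n}. \tag{18}
$$

Suppose that infinitely many eigenvalues occur on $\mathcal Y$. They form the projection to $\mathbb C$ of the algebraic set $\{(P,s)\in\mathcal Y\times\mathbb C:\det(sI-A)=0\}$. Such a projection is constructible [17], so it is finite or has a finite complement. Every large real $s$ is therefore an eigenvalue at some $P_s\in\mathcal Y$.

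Choose $P_s$ of least norm. By the Tarski–Seidenberg theorem, $s\mapsto|P_s|$ is a semialgebraic function. Such functions grow at most polynomially [15, Sec. 2.6]. So, for some $\kappa\ge0$ that depends only on $\mathcal Y$,

$$
|P_s|\le s^\kappa\qquad\text{for all large }s. \tag{19}
$$

At $P_s$ we have $\alpha\ge s$. Then (18) gives $\mathrm e^{s\ell}\le c(1+s^\kappa)^{2n}$ for all large $s$, which is impossible. Assumption 1 follows.

*Step 7: Assumption 2.* This step uses only Assumption 1 and the equality $X(T,\cdot)=0$ on $\mathcal P$. By (5), we can write $Y_0(t)=E(t)O$ and $\mathcal L_Tu=R\,\mathcal J_Tu$, where $E$ and $\mathcal J_T$ do not depend on $P$. Also, $\mathcal G$ is a linear function of the blocks $CA^kB$, $k<r$, of $H$. Therefore (17) takes the form

$$
X(T,P)=\mathrm e^{AT}+R\,\Pi(H)\,O, \tag{20}
$$

where the $k$th term contributes to $\Pi$ a real polynomial of degree at most $k-1$. The sum is not empty, because $\mathrm e^{AT}\ne0$.

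Multiply (20) on the right by $\mathrm e^{-AT}$. By (5), identity (12) holds with $Q=-\Pi\,(\mathrm e^{-\Gamma T}\otimes I_p)$. Proposition 2 now gives Assumption 2. Counting degrees also gives

$$
T>(\nu+1)\ell . \tag{21}
$$

This completes the proof. ∎

### A2: The Proof of Theorem 3

The implication (b) ⇒ (a) is immediate.

**Proof of (a) ⇒ (c).** Repeat Steps 4–7 with $\ell=d_0+1$, $Y_0(k)=\mathbf 1_{\{k\ge d_0\}}CA^{k-d_0}$ and

$$
(\mathcal Gu)(k)=\sum_{s=0}^{k-\ell}CA^{k-\ell-s}Bu(s),\qquad\mathcal L_Tu=\sum_{s=0}^{T-1}A^{T-1-s}Bu(s).
$$

Formula (17) holds with $A^T$ in place of $\mathrm e^{AT}$ and with the sum over $1\le k\le T/\ell$. Step 5 is unchanged.

In Step 6, let $\mathrm e^\alpha\ge1$ be the spectral radius of $A$. Schur triangularization gives $|A^k|\le c(1+|P|)^{n-1}\mathrm e^{\alpha k}$ for $0\le k\le T$, so (18) holds again. If infinitely many eigenvalues occur on $\mathcal Y$, then (18) and (19) give

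$$
s^{d_0+1}\le c(1+s^\kappa)^{2n}\qquad\text{for all large }s.
$$

The number $\kappa$ does not depend on $d_0$ or on the controller. By (a), we may take $d_0+1>2n\kappa$, which gives a contradiction. Thus Assumption 1 holds.

Step 7 gives $A^T+R\,\Pi(H)\,O=0$ on $\mathcal P$. Since $\chi(0)\ne0$, the matrix $\Gamma$ is invertible, and $Q=-\Pi\,((\Gamma^{-1})^{T}\otimes I_p)$ satisfies (12), where $T$ is an integer power. Assumption 2 follows from Proposition 2.

**Proof of (c) ⇒ (b).** For each candidate delay $d\in\{0,\dots,D_M\}$, we construct a linear control block of finite length $T_d$. We describe its operation when $d_0=d$ and $w=0$.

Keep $u=0$ for the first $D_M+r$ steps. The outputs $y(D_M),\dots,y(D_M+r-1)$ give $OA^{D_M-d}x(0)$. By (5), this determines $OA^kx(0)$ for all $k\ge D_M-d$, and hence the free part of every later output.

Write $\chi(s)=\sum_{l=0}^r\chi_ls^{r-l}$ with $\chi_0=1$. Given a computed vector $v\in\mathbb R^m$, apply $u(k_0+l)=\chi_lv$ for $l=0,\dots,r$, and wait $D_M$ further steps. The forced state at time $k_0+i+1$ is $\sum_{l=0}^{i}\chi_lA^{i-l}Bv$ for $0\le i\le r$. It vanishes for $i=r$, because $\chi(A)=0$. For $i<r$, the corresponding outputs determine $CBv,\dots,CA^{r-1}Bv$ through a triangular system.

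The block can therefore multiply by any entry of $H$ without a lasting effect on the state. The number of probes needed to multiply a vector by $Q(H)$ depends only on $Q$, so $T_d$ can be fixed in advance. Compute

$$
\operatorname{col}(v_0,\dots,v_{r-1})=Q(H)\,OA^{T_d}x(0),
$$

and finish with $u(T_d-1-l)=-v_l$ for $l=0,\dots,r-1$. By (12), $x(T_d)=0$.

The block reads only outputs taken at least $D_M$ steps after its start. Hence, for any true delay, its final state is $F_dx(0)$ plus a term bounded linearly by the disturbances during the block. The matrix $F_d$ depends on $(P,d_0)$ and vanishes when $d_0=d$.

Following [11], run the blocks $d=0,\dots,D_M$ in turn and repeat them periodically. The product $F_{D_M}\cdots F_0$ is zero for every plant and every delay. The estimates in Step 5 of the proof of Proposition 1, with $z=x$, give FT ISS. ∎
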